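# Iterated Nonlinear Images of Sets: Convexity and Resonances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sets $S_0=\{0\}$, $S_{n+1}=f(S_n,\varepsilon U)$ and their limit in a Hilbert space. Here $U$ is strongly convex and $f$ is a $C^{1,1}$ mapping with $f(0,0)=0$. At the origin, the derivative of $f$ in the first variable is a given invertible operator $A$ with spectral radius $\rho(A)<1$, and the derivative in the second variable is surjective. We prove that the limit set is weakly convex for all such $f$, $U$ and all sufficiently small $\varepsilon$ if and only if there are no $\lambda,\mu\in\mathbb C$ with $|\mu|=|\lambda|^2$ such that $A-\lambda I$ is not co-Lipschitz and $A-\mu I$ is not covering. In this case the radius of weak convexity can be chosen independently of $n$ and $\varepsilon$. The corresponding criterion for convexity, and also for strong convexity, is $\rho(A)^2\rho(A^{-1})<1$. For a family of quadratic mappings of the plane we determine all parameters for which the limit set is convex or weakly convex.

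*Keywords:* Strong convexity, weak convexity, nonlinear Minkowski sum, Polyak convexity principle, reachable set, bounded noise, resonance.

*2020 Mathematics Subject Classification:* 52A05, 49J53, 93B03, 37C70.

## 1. Introduction

A nonlinear mapping usually destroys the convexity of a set, but quantitative forms of convexity are more stable. Polyak [13] proved that a $C^{1,1}$ mapping of Hilbert spaces takes small balls centered at a regular point to convex sets. Ivanov [7] obtained exact estimates for the images of strongly convex sets and of weakly convex sets, the latter being Federer's sets with positive reach [3], also called uniformly prox-regular.

Ivanov also treated the nonlinear Minkowski sum $f(S,U)$. Suppose that $S$ is weakly convex with radius $r$ and $U$ is strongly convex. Under the assumptions of [7, Theorem 5.5], the set $f(S,U)$ is weakly convex with radius

$$\frac{r\sigma^2}{L+r\gamma}-\varrho_u .$$

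Here $\sigma$ and $L$ are the co-Lipschitz and Lipschitz constants of $f(\cdot,u)$, $\gamma$ is the Lipschitz constant of the derivative, and $\varrho_u>0$ is the contribution of $U$.

This operation is repeated when one forms the reachable sets of the system $x_{n+1}=f(x_n,u_n)$, $u_n\in\varepsilon U$:

$$S_0=\{0\},\qquad S_{n+1}=f(S_n,\varepsilon U).\tag{1}$$

Near an exponentially stable equilibrium these sets converge to a limit set $K_\varepsilon$. In this situation $\sigma^2<L$, so the guaranteed radius drops by at least $\varrho_u$ at every step and is exhausted after finitely many steps, however small $\varepsilon$ is. This leads to the question: "When does strong or weak convexity survive infinitely many nonlinear Minkowski additions?"

Sufficient conditions for convexity and strong convexity of reachable sets at a given finite time were found by Reißig [14] and by Weber and Reißig [16]. For $f(x,u)=g(x)+u$ and a ball $U\subset\mathbb R^d$, the limit set is known as the minimal attractor of $g$ with bounded noise. Kourliouros et al. [8] proved that a $C^2$ boundary of such an attractor persists under perturbations if an associated boundary map is normally hyperbolic. Lamb, Rasmussen and Tey [9] showed that for invertible linear $g$ the attractor is strictly convex with $C^1$ boundary. They pointed out that this regularity is not enough to treat nonlinear perturbations by means of [8]. In [10] they observed numerically the birth of corners on the boundary.

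We answer the question for small $\varepsilon$, assuming that $f(0,0)=0$, that $\mathcal D_uf(0,0)$ is surjective, and that $A=\mathcal D_xf(0,0)$ is invertible with spectral radius less than one. In finite dimension the answer is expressed through the eigenvalues $\lambda_i$ of $A$.

* The set $K_\varepsilon$ is convex for all $f$, $U$ with the given $A$ and all small $\varepsilon$ if and only if $|\lambda_i|^2<|\lambda_j|$ for all $i,j$. It is then strongly convex with radius $O(\varepsilon)$ (Theorem 4.2).
* The set $K_\varepsilon$ is weakly convex for all $f$, $U$ with the given $A$ and all small $\varepsilon$ if and only if $|\lambda_i|^2\ne|\lambda_j|$ for all $i,j$. The radius can then be chosen independently of $\varepsilon$ (Theorem 5.3).

The second statement is our main result. Convexity is no longer guaranteed once a threshold is reached, whereas weak convexity can fail at the threshold and is restored beyond it. For additive noise in a ball of $\mathbb R^d$, we thereby find exactly which linear parts guarantee that the attractor has a $C^{1,1}$ boundary for small noise. Both theorems are proved in arbitrary Hilbert spaces. There the second criterion distinguishes between the co-Lipschitz and covering properties and cannot be read off the spectrum alone.

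We borrow several ideas. Normals are transported by the adjoint equation, as is usual in control theory, and the proof of closedness follows [7]. The link between the approximate point spectrum and expansivity is due to Eisenberg and Hedlund [2, 5]. The passage from the absence of bounded orbits to a Lyapunov function of indefinite sign goes back to Mañé [12] and Lewowicz [11]. We apply it to the product of the length of a normal and the squared length of an increment.

Section 2 fixes the notation and defines the limit set. Section 3 contains the spectral lemmas. Strong convexity is treated in Section 4 and weak convexity in Section 5, which ends with two examples.

## 2. Auxiliary notions and results

Throughout, $X\neq\{0\}$ and $Y$ are real Hilbert spaces. We write $B_r(c)$ for a closed ball, $d(x,S)$ for the distance to a set, $h$ for the Hausdorff distance and $\mathcal Df$ for the Fréchet derivative. A mapping is of class $C^{1,1}$ if its derivative is Lipschitz continuous. The *Fréchet normal cone* $\mathcal N(x,S)$ at $x\in S$ consists of all $p$ such that $\langle p,x'-x\rangle\le o(\|x'-x\|)$ as $x'\to x$ in $S$.

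A set is *strongly convex* with radius $r$ if it is the intersection of a nonempty family of closed balls of radius $r$. It is then strongly convex with every larger radius. A closed set $S$ is *weakly convex* with radius $r$ if

$$\langle p,x'-x\rangle\le\frac{\|p\|\,\|x'-x\|^2}{2r}\qquad\forall x,x'\in S,\quad\forall p\in\mathcal N(x,S).$$

For unit $p$ this means that $S$ does not meet $\operatorname{int}B_r(x+rp)$. If no radius is mentioned, some positive radius is meant.

For $0\le t\le2r$ put $\omega_r(t)=r-\sqrt{r^2-t^2/4}$. Then $t^2/(8r)\le\omega_r(t)\le t^2/(4r)$.

**Proposition 2.1.** ([4]; see [7, Propositions 3.2 and 3.4].) *Let $S$ be a nonempty bounded closed subset of a Hilbert space and let $r>0$.*

(i) *Strong convexity of $S$ with radius $r$ is equivalent to each of the following conditions:*

* *$\langle p,x'-x\rangle\le-\|p\|\,\|x'-x\|^2/(2r)$ for all $x,x'\in S$ and $p\in\mathcal N(x,S)$;*
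* *for all $x,x'\in S$ one has $\|x'-x\|\le2r$, and $S$ contains the ball with center $(x+x')/2$ and radius $\omega_r(\|x'-x\|)$.*

(ii) *The set $S$ is weakly convex with radius $r$ if and only if $d((x+x')/2,S)\le\omega_r(\|x'-x\|)$ for all $x,x'\in S$ with $\|x'-x\|<2r$.*

**Remark 2.2.** By the midpoint conditions, strong and weak convexity with a fixed radius pass to closed limits in the Hausdorff distance.

From now on $A$ is a fixed bounded invertible operator on $X$ with spectral radius $\rho(A)<1$. We call a pair $(f,U)$ *admissible* if $U$ is a nonempty strongly convex subset of some Hilbert space $Y$, the mapping $f$ is of class $C^{1,1}$ from a neighborhood of the origin of $X\times Y$ to $X$, and

$$f(0,0)=0,\qquad\mathcal D_xf(0,0)=A,\qquad\mathcal D_uf(0,0)Y=X.$$

Choose $\theta\in(\rho(A),1)$. The norm $\|x\|_*=\sum_{k\ge0}\theta^{-k}\|A^kx\|$ is equivalent to the original one and satisfies $\|Ax\|_*\le\theta\|x\|_*$. Let $W$ be a small closed ball of this norm centered at $0$. For small $\varepsilon$, the mappings $f(\cdot,u)$, $u\in\varepsilon U$, take $W$ into itself and are contractions with constant $(1+\theta)/2$.

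As in [6], the mapping $S\mapsto\overline{f(S,\varepsilon U)}$ is then a contraction of the complete metric space of nonempty closed subsets of $W$. Its fixed point is the *limit set* $K_\varepsilon$. The sets (1) converge to $K_\varepsilon$ in the Hausdorff distance. Since $f(0,u)=O(\|u\|)$, they all lie in $B_{c_0\varepsilon}(0)$ with $c_0$ independent of $\varepsilon$.

We also need a global version of this construction. There is $\ell_0>0$, depending only on $A$, with the following property: if $g-A$ is Lipschitz on $X$ with constant $\ell_0$, then $g$ is a bi-Lipschitz bijection of $X$ and a contraction for $\|\cdot\|_*$ with constant $(1+\theta)/2$. For such $g$, let $K(g)$ be the unique nonempty bounded closed set with

$$K(g)=\overline{g(K(g))+B_1(0)}.$$

The contraction property gives

$$h(K(g),K(g'))\le C\sup_{x\in X}\|g(x)-g'(x)\|,\tag{2}$$

where $C$ depends only on $A$. The set $K(A)$ is the closure of the set of all sums $\sum_{k\ge0}A^kw_k$ with $\|w_k\|\le1$.

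## 3. Resonances and Lyapunov functions

Spectral notions refer to the complexification of $X$. Let $\Sigma_{\rm ap}(A)$ be the set of $\lambda\in\mathbb C$ for which $A-\lambda I$ is not co-Lipschitz, that is, not bounded below. Let $\Sigma_{\rm su}(A)$ be the set of $\mu\in\mathbb C$ for which $A-\mu I$ is not covering, that is, not surjective. These are the approximate point spectrum and the surjectivity spectrum. Both contain the boundary of the spectrum, and in finite dimension both equal the set of eigenvalues.

We call $A$ *resonant* if

$$|\mu|=|\lambda|^2\quad\text{for some }\lambda\in\Sigma_{\rm ap}(A),\ \mu\in\Sigma_{\rm su}(A).$$

Put $T=(A^*)^{-1}$. Then $\mu\in\Sigma_{\rm su}(A)$ if and only if $1/\bar\mu\in\Sigma_{\rm ap}(T)$. Define

$$\varphi_k(p,\xi)=\|T^kp\|\,\|A^k\xi\|^2,\qquad p,\xi\in X,\quad k\in\mathbb Z.$$

**Lemma 3.1.** *If $A$ is not resonant, then there is $N\in\mathbb N$ such that $\varphi_N+\varphi_{-N}\ge3\varphi_0$ on $X\times X$.*

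**Proof.** *Step 1.* Call a positive sequence $(w_k)_{k\in\mathbb Z}$ *expansive* if, for some $C$,

$$\sum_{m<k<n}w_k\le C(w_m+w_n)\qquad\forall m<n.\tag{3}$$

We say that it *grows* at $+\infty$ if $\liminf_{k\to+\infty}|k|^{-1}\log w_k>0$, and that it *decays* there if the corresponding upper limit is negative. We use the same terms at $-\infty$.

An expansive sequence either grows or decays at each end. Indeed, if $s_n=\sum_{0<k<n}w_k\to\infty$, then for large $n$ we have $s_n\le2Cw_n=2C(s_{n+1}-s_n)$, which gives growth at $+\infty$. Otherwise $w_n\to0$, and the tails $r_m=\sum_{k>m}w_k$ satisfy $r_m\le Cw_m=C(r_{m-1}-r_m)$, which gives decay. The other end is symmetric. By (3), the sequence cannot decay at both ends, so it grows at one of them at least.

*Step 2.* We claim that there is $l\in\mathbb N$ with

$$\max_{|k|\le l}\varphi_k\ge2\varphi_0\quad\text{on }X\times X.\tag{4}$$

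Otherwise there are unit vectors $p^j,\xi^j$ with $\varphi_k(p^j,\xi^j)<2$ for $|k|\le j$. Along a subsequence the positive limits

$$a_k=\lim_j\|A^k\xi^j\|^2,\qquad b_k=\lim_j\|T^kp^j\|$$

exist for all $k$, and $a_kb_k\le2$.

Suppose that $\Sigma_{\rm ap}(A)$ does not meet the circle $|\lambda|=t$. Then $A-\lambda I$ is bounded below uniformly on this circle. Apply Parseval's identity on the circle to

$$(A-\lambda I)\sum_{m\le k<n}\lambda^{-k}A^k\xi^j=\lambda^{1-n}A^n\xi^j-\lambda^{1-m}A^m\xi^j$$

and let $j\to\infty$. We find that $(t^{-2k}a_k)$ is expansive. The same argument for $T$ shows that $(t^{4k}b_k^2)$ is expansive if $\Sigma_{\rm su}(A)$ does not meet the circle $|\mu|=t^2$. Since $A$ is not resonant, for every $\tau\in\mathbb R$ at least one of the sequences

$$w_k=e^{-\tau k}a_k,\qquad w_k'=(e^{\tau k}b_k)^2$$

is expansive.

Consider the finite numbers

$$\alpha_\pm=\limsup_{k\to\pm\infty}\frac{\log a_k}{k},\qquad\beta_\pm=\limsup_{k\to\pm\infty}\frac{\log(1/b_k)}{k}.$$

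The inequality $a_kb_k\le2$ gives $\alpha_+\le\beta_+$ and $\beta_-\le\alpha_-$. Take $\tau=\max\{\alpha_+,\beta_-\}$.

If $\tau=\alpha_+$, then $w$ neither grows nor decays at $+\infty$. If $\tau\ne\alpha_+$, then $\alpha_+<\tau\le\alpha_-$, and $w$ grows at neither end. Similarly, if $\tau=\beta_-$, then $w'$ neither grows nor decays at $-\infty$. If $\tau\ne\beta_-$, then $\beta_-<\tau\le\beta_+$, and $w'$ grows at neither end. By Step 1 neither sequence is expansive. This contradiction proves (4).

*Step 3.* Fix nonzero $p,\xi$ and write $\varphi_k=\varphi_k(p,\xi)$. Applying (4) to $(T^jp,A^j\xi)$, we find for every $j$ an index $k$ with $|k-j|\le l$ and $\varphi_k\ge2\varphi_j$. Hence, if $j$ maximizes $\varphi_j$ over $|j|\le N$, then $\varphi_j\ge2^{\lfloor N/l\rfloor}\varphi_0$ and $|j|>N-l$. The ratio of two neighboring terms is at most $C_A=\max\{\|A\|,\|A^{-1}\|\}^3$. Therefore

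$$\varphi_N+\varphi_{-N}\ge C_A^{-l}\,2^{\lfloor N/l\rfloor}\varphi_0,$$

and it remains to take $N$ large. □

Every finite linear combination $V$ of the functions $\varphi_k$ satisfies, for some $L_V>0$,

$$\begin{aligned}|V(p,\xi)-V(p',\xi)|&\le L_V\|p-p'\|\,\|\xi\|^2,\\|V(p,\xi)-V(p,\xi')|&\le L_V\|p\|\,\|\xi-\xi'\|\,(\|\xi\|+\|\xi'\|).\end{aligned}\tag{5}$$

In particular, $|V|\le L_V\varphi_0$. We call such a combination a *Lyapunov function* if

$$V(p,A\xi)-V(A^*p,\xi)\ge\|p\|\,\|\xi\|^2\qquad\forall p,\xi\in X.\tag{6}$$

**Lemma 3.2.** (i) *If $A$ is not resonant, then a Lyapunov function exists.*

(ii) *If $\rho(A)^2\rho(A^{-1})<1$, then there is a Lyapunov function with $V\le-\varphi_0$.*

**Proof.** Let $c=\|A^{-1}\|>1$. Note that $\varphi_k(p,A\xi)=\varphi_{k+1}(A^*p,\xi)$ and $c\,\varphi_0(A^*p,\xi)\ge\|p\|\,\|\xi\|^2$.

(i): Take $N$ from Lemma 3.1 and put $V=c\sum_{k=0}^{N-1}(\varphi_k-\varphi_{k-N})$. The left side of (6) equals $c(\varphi_N-2\varphi_0+\varphi_{-N})(A^*p,\xi)$, so (6) holds.

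(ii): Choose $N$ with $\|A^N\|^2\|A^{-N}\|\le1/2$, so that $\varphi_N\le\varphi_0/2$. Put $V=-2c\sum_{k=0}^{N-1}\varphi_k$. The left side of (6) equals $2c(\varphi_0-\varphi_N)(A^*p,\xi)$, and (6) holds again. □

The next lemma will be used to prove necessity.

**Lemma 3.3.** *Let $\lambda\in\Sigma_{\rm ap}(A)$, $\mu\in\Sigma_{\rm su}(A)$, $|\mu|<|\lambda|$ and $N\in\mathbb N$. Then there are orthogonal unit vectors $p,v\in X$ such that*

$$\varphi_k(p,v)\le8\left(|\lambda|^2/|\mu|\right)^k\qquad\text{for }|k|\le N,$$

*and $p$ is not an eigenvector of $T^m$ for any $m\ne0$.*

**Proof.** Take complex unit vectors $z^j$ with $(A-\lambda I)z^j\to0$. Then $\|A^kz^j\|\to|\lambda|^k$ for every $k\in\mathbb Z$. Normalize the longer of the real and imaginary parts of $z^j$, and do the same for $T$. This gives unit vectors $v^j,p^j\in X$ with

$$\limsup_j\|A^kv^j\|\le\sqrt2\,|\lambda|^k,\qquad\limsup_j\|T^kp^j\|\le\sqrt2\,|\mu|^{-k}\qquad\forall k\in\mathbb Z.\tag{7}$$

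For $m\ne0$ the operator $T^m$ is not scalar, because its spectrum contains points of different moduli. Its eigenvectors lie in the zero set of the nonzero polynomial $\|T^mp\|^2\|p\|^2-\langle T^mp,p\rangle^2$, which is nowhere dense. By Baire's theorem we may move $p^j$ by less than $1/j$ so that it is not an eigenvector of any $T^m$, $m\ne0$.

Since $\langle p^j,v^j\rangle=\langle T^kp^j,A^kv^j\rangle$, we have $\limsup_j|\langle p^j,v^j\rangle|\le2|\lambda/\mu|^k$ for all $k$. Letting $k\to-\infty$ gives $\langle p^j,v^j\rangle\to0$. So (7) is preserved when $v^j$ is replaced by its normalized component orthogonal to $p^j$. Now take $j$ large. □

With a unit vector $p$ we associate the sequences

$$p_k=T^kp,\qquad u_k=\frac{p_{k+1}}{\|p_{k+1}\|},\qquad x_k=\sum_{j<k}A^{k-1-j}u_j,\qquad k\in\mathbb Z.\tag{8}$$

Then $x_{k+1}=Ax_k+u_k$, the point $x_k$ maximizes $\langle p_k,\cdot\rangle$ on $K(A)$, and $\sum_{k\le0}\|p_k\|<\infty$. If $v\perp p$, then $A^{k+1}v\perp u_k$. We shall vary the controls $u_k$ by means of the elementary inequality

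$$\big\|u+w-\|w\|^2u\big\|\le1\qquad\text{for }\|u\|=1,\ w\perp u,\ \|w\|\le1.\tag{9}$$

## 4. Strong convexity of the limit set

The following lemma gives the sufficiency in both of our theorems. Instead of a radius, it propagates an inequality that depends on the directions of the normal and of the increment.

**Lemma 4.1.** *Let $(f,U)$ be admissible, let $\gamma>0$ be a Lipschitz constant of $\mathcal Df$ near the origin, and let $V$ be a Lyapunov function. There is $c>0$ such that, for all sufficiently small $\varepsilon$, every set $S_n$ in (1) is closed and satisfies*

$$\langle p,x'-x\rangle\le MV(p,x'-x)\qquad\forall x,x'\in S_n,\quad\forall p\in\mathcal N(x,S_n)\tag{10}$$

*for every $M\in[\gamma,c/\varepsilon]$.*

**Proof.** Let $U$ be strongly convex with radius $r$. Put $G=\mathcal D_uf(0,0)$ and choose $\sigma>0$ with $\|G^*p\|\ge2\sigma\|p\|$ for all $p$. The letter $C$ denotes constants independent of $\varepsilon$, $n$ and $M$. On the convex set $B_{c_0\varepsilon}(0)\times\varepsilon U$ the derivative $\mathcal Df$ differs from $\mathcal Df(0,0)$ by at most $C\varepsilon$.

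Both assertions are trivial for $n=0$. Assume that they hold for $n$. For $x,x'\in S_n$ and $u,u'\in\varepsilon U$ denote

$$y=f(x,u),\qquad y'=f(x',u'),\qquad\xi=x'-x,\qquad\eta=u'-u.$$

For small $\varepsilon$ we have

$$\|y'-y-A\xi\|\le C\varepsilon\|\xi\|+C\|\eta\|,\qquad\|\xi\|\le C(\|y'-y\|+\|\eta\|),\tag{11}$$

where the second inequality follows from the first because $A$ is invertible.

Let $p\in\mathcal N(y,S_{n+1})$. Since $f(S_n,u)$ and $f(x,\varepsilon U)$ lie in $S_{n+1}$, we get

$$q=\mathcal D_xf(x,u)^*p\in\mathcal N(x,S_n),\qquad q'=\mathcal D_uf(x,u)^*p\in\mathcal N(u,\varepsilon U).$$

Moreover, $\|q-A^*p\|\le C\varepsilon\|p\|$ and $\|q'\|\ge\sigma\|p\|$. Taylor's formula, the induction hypothesis and Proposition 2.1(i) give

$$\begin{aligned}\langle p,y'-y\rangle&\le\langle q,\xi\rangle+\langle q',\eta\rangle+\frac\gamma2\|p\|(\|\xi\|^2+\|\eta\|^2)\\&\le MV(q,\xi)+\|p\|\left(\frac\gamma2\|\xi\|^2+\Big(\frac\gamma2-\frac{\sigma}{2\varepsilon r}\Big)\|\eta\|^2\right).\end{aligned}$$

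By (5), (6) and (11), for small $\varepsilon$,

$$\begin{aligned}V(p,y'-y)-V(q,\xi)&\ge\|p\|\big((1-C\varepsilon)\|\xi\|^2-C\|\xi\|\|\eta\|-C\|\eta\|^2\big)\\&\ge\|p\|\Big(\frac12\|\xi\|^2-C_1\|\eta\|^2\Big)\end{aligned}$$

with a constant $C_1$ of the same kind. Hence

$$\langle p,y'-y\rangle-MV(p,y'-y)\le\|p\|\left(\frac{\gamma-M}2\|\xi\|^2+\Big(C_1M+\frac\gamma2-\frac\sigma{2\varepsilon r}\Big)\|\eta\|^2\right).$$

The right side is nonpositive if $\gamma\le M\le c/\varepsilon$ with $c=\sigma/(r(2C_1+1))$. This proves (10) for $n+1$.

To prove closedness we argue as in [7, Theorem 5.5]. By (10) with $M=\gamma$, the closed set $S_n$ is weakly convex with radius $R=1/(2\gamma L_V)$. We may assume that $c_0\varepsilon<R$. Let $\bar x,\bar u,\bar y$ be the midpoints of the pairs above. By Proposition 2.1(ii) there is $\hat x\in S_n$ with $\|\hat x-\bar x\|\le\|\xi\|^2/R$. Taylor's formula and (11) yield

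$$\|f(\hat x,\bar u)-\bar y\|\le C(\|y'-y\|^2+\|\eta\|^2).$$

By Proposition 2.1(i), $B_t(\bar u)\subset\varepsilon U$ for $t=\|\eta\|^2/(8\varepsilon r)$. The operator $G$ has a right inverse $G^+$ of norm at most $1/(2\sigma)$. For small $\varepsilon$, the mapping $w\mapsto f(\hat x,\bar u+G^+w)-w$ is Lipschitz with constant $1/2$ on $B_{2\sigma t}(0)$. The contraction principle therefore gives $B_{\sigma t}(f(\hat x,\bar u))\subset S_{n+1}$. Consequently, for every $z\notin S_{n+1}$,

$$\Big(\frac{\sigma}{8\varepsilon r}-C\Big)\|\eta\|^2\le\|z-\bar y\|+C\|y'-y\|^2.$$

The coefficient on the left is positive for small $\varepsilon$.

Suppose now that $f(x^j,u^j)\to z\notin S_{n+1}$, where $x^j\in S_n$ and $u^j\in\varepsilon U$. The last inequality shows that $(u^j)$ is a Cauchy sequence. By (11), so is $(x^j)$. Passing to the limit gives $z\in S_{n+1}$, a contradiction. □

**Theorem 4.2.** *Let $A$ be invertible with $\rho(A)<1$. The following assertions are equivalent:*

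(i) *$\rho(A)^2\rho(A^{-1})<1$.*

(ii) *For every admissible pair there is $C>0$ such that, for all sufficiently small $\varepsilon$, the set $K_\varepsilon$ and all the sets $S_n$ are strongly convex with radius $C\varepsilon$.*

(iii) *For every admissible pair, $K_\varepsilon$ is convex for all sufficiently small $\varepsilon$.*

*If* (i) *fails, then there is an admissible pair with real-analytic $f$ and $U=B_1(0)\subset X$ for which $K_\varepsilon$ is nonconvex for every sufficiently small $\varepsilon$.*

**Proof.** Assume (i). Apply Lemma 4.1 with the function from Lemma 3.2(ii) and $M=c/\varepsilon$. By Proposition 2.1(i), the sets $S_n$ are strongly convex with radius $\varepsilon/(2c)$. Remark 2.2 gives (ii). Clearly (ii) implies (iii).

Assume that (i) fails. The mapping $\Phi(x)=x/(1-\|x\|^2)$ is an analytic diffeomorphism of the open unit ball onto $X$, and $\mathcal D\Phi(0)=I$. Put

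$$f(x,u)=\Phi(A\Phi^{-1}(x)+u),\qquad U=B_1(0).$$

This pair is admissible. For small $\varepsilon$ we have $\varepsilon K(A)\subset B_{1/2}(0)$ and $K_\varepsilon=\Phi(\varepsilon K(A))\supset B_\varepsilon(0)$.

Suppose that $K_\varepsilon$ is convex for one such $\varepsilon$. Then it is an intersection of half-spaces $\{y:\langle q,y\rangle\le a\}$ with $\|q\|=1$ and $a\ge\varepsilon$. For $\|x\|<1$, the inequality $\langle q,\Phi(x)\rangle\le a$ is equivalent to

$$\Big\|x+\frac q{2a}\Big\|^2\le1+\frac1{4a^2}.$$

Thus $\varepsilon K(A)$ is the intersection of $B_{1/2}(0)$ with a family of balls of bounded radii. Hence $K(A)$ is strongly convex with some radius $r$.

Let $\lambda$ and $\mu$ be points of the spectrum of $A$ with the largest and the smallest modulus. They lie on the boundary of the spectrum, and $|\mu|\le|\lambda|^2<|\lambda|$. Given $N$, take $p,v$ from Lemma 3.3 and consider (8). For $-N\le k<0$ and small $s>0$, replace $u_k$ by $u_k+w_k-\|w_k\|^2u_k$, where $w_k=sA^{k+1}v/N$. By (9), this changes $x_0$ into a point $x_0'\in K(A)$, and

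$$x_0'-x_0=sv+O(s^2),\qquad\langle p,x_0'-x_0\rangle=-\frac{s^2}{N^2}\sum_{k=-N}^{-1}\varphi_{k+1}(p,v)\ge-\frac{8s^2}N.$$

Since $p\in\mathcal N(x_0,K(A))$, Proposition 2.1(i) gives $1/(2r)\le8/N$ as $s\to0$. This is false for large $N$. The last assertion follows, and with it the implication (iii)$\Rightarrow$(i). □

## 5. Weak convexity of the limit set

We first show that on a weakly convex limit set each boundary point has a unique and stable predecessor. This is a quantitative Hilbert space version of the uniqueness of "contributors" at smooth boundary points discussed in [10].

**Lemma 5.1.** *Let $g$ be a homeomorphism of $X$ onto itself, and let $K=\overline{g(K)+B_1(0)}$ be weakly convex. For every $y\in\partial K$ there is $\pi(y)\in\partial K$ with $\|y-g(\pi(y))\|=1$ such that every sequence $z_n\in K$ with $\limsup_n\|y-g(z_n)\|\le1$ converges to $\pi(y)$.*

**Proof.** Let $R$ be a radius of weak convexity of $K$. Points with a nonzero normal are dense in the boundary of a closed subset of a Hilbert space [1, Chapter 1]. So there are $y_j\in K$ with $y_j\to y$ and unit vectors $\nu_j\in\mathcal N(y_j,K)$.

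For $z\in K$, the ball $B_1(g(z))\subset K$ does not meet $\operatorname{int}B_R(y_j+R\nu_j)$. Hence $\|y_j-g(z)+R\nu_j\|\ge1+R$, or equivalently

$$\|y_j-g(z)-\nu_j\|^2\le(1+R^{-1})\big(\|y_j-g(z)\|^2-1\big).\tag{12}$$

In particular, $\|y-g(z)\|\ge1$. Put $E(z)=\big((1+R^{-1})(\|y-g(z)\|^2-1)\big)^{1/2}$. Using (12) for two points and letting $j\to\infty$, we get

$$\|g(z)-g(z')\|\le E(z)+E(z')\qquad\forall z,z'\in K.$$

Sequences $z_n\in K$ with $E(z_n)\to0$ exist because $y\in\overline{g(K)+B_1(0)}$. For all of them $g(z_n)$ converges to the same point. Therefore they have a common limit $\pi(y)\in K$, and $\|y-g(\pi(y))\|=1$. If $\pi(y)$ were interior to $K$, then so would be $y$, since $g$ is open. □

In the resonant case we place a small bump beside a boundary trajectory of the linear system. As the bump grows, the trajectory leading to a certain boundary point has to jump onto it. Lemma 5.1 excludes such a jump for weakly convex sets. Put $\Lambda=1+\sum_{k\ge0}\|A^k\|$.

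**Lemma 5.2.** *Let $A$ be resonant and $0<\delta\le\ell_0$. There is a $C^2$ mapping $\psi\colon X\to X$ vanishing outside $\{1/2\le\|x\|\le\Lambda\}$ such that $\psi$, $\mathcal D\psi$ and $\mathcal D^2\psi$ are bounded in norm by $\delta$, and $K(A+\psi)$ is not weakly convex.*

**Proof.** Let $\Psi(z)=(\max\{1-4\|z\|^2,0\})^3$. Choose $b\in(0,1]$ such that $b\Psi$ and its first two derivatives are bounded by $\delta$, and fix $N>16\|A\|/b$. Apply Lemma 3.3 to a resonant pair $\lambda,\mu$. It gives $p,v$ with $\varphi_k(p,v)\le8$ for $|k|\le N$.

Consider the sequences (8). We have $1\le\langle p,x_0\rangle\le\|x_0\|\le\Lambda-1$ and

$$x_k\ne x_0\qquad\forall k\ne0.\tag{13}$$

Indeed, if $x_k=x_0$, then $\langle p_k,\cdot\rangle$ attains its maximum on the ball $B_1(Ax_{-1})\subset K(A)$ at $x_0=Ax_{-1}+p$. Then $T^kp$ is a multiple of $p$, contrary to Lemma 3.3.

For $0<s\le1/3$ and $0\le t\le1$ define

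$$\chi_t(x)=tbs^2\,\Psi\Big(\frac{x-x_0-sv}s\Big),\qquad g_t(x)=Ax+\chi_t(x)u_0,\qquad K^t=K(g_t).$$

Then $0\le\chi_t\le s^2$, and

$$\chi_t(x)=0\quad\text{unless}\quad s/2<\|x-x_0\|<3s/2.\tag{14}$$

Each mapping $\psi=\chi_t(\cdot)u_0$ has the required support and bounds. Assume, to obtain a contradiction, that $K^t$ is weakly convex for all $s$ and $t$. Below, $O$ and $o$ refer to $s\to0$ and are uniform in $t$.

*Step 1.* We show that for small $s$ the number

$$\tau(t)=\max\{\tau\in\mathbb R:\ x_{N+1}+\tau u_N\in K^t\}$$

is defined, and that for some $c>0$ independent of $s$

$$\tau(t)\ge-o(s^2),\qquad\tau(1)\ge cs^2.\tag{15}$$

Let $z\in K^t$ and suppose that $e=g_t(z)-Ax_N$ has norm at most $1$. For $\tau=\langle e,u_N\rangle-\|e\|^2$ we have

$$\|x_{N+1}+\tau u_N-g_t(z)\|^2\le(1-\|e\|^2)^2+\|e\|^2\le1.$$

Since $B_1(g_t(z))\subset K^t$, it follows that $\tau(t)$ is defined and

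$$\tau(t)\ge\langle e,u_N\rangle-\|e\|^2.\tag{16}$$

Fix $m>N$. By (2) there is $z_{-m}\in K^t$ with $\|z_{-m}-x_{-m}\|\le Cs^2$, where $C$ does not depend on $m$. The points $z_{k+1}=g_t(z_k)+u_k$ stay in $K^t$. By (13) and (14), for small $s$ we have $\chi_t(z_k)=0$ for $-m\le k\le N$. Thus $\|z_k-x_k\|\le C\|A^{k+m}\|s^2$ for these $k$. As $m$ is arbitrary,

$$d(x_k,K^t)=o(s^2)\qquad\text{for }|k|\le N.$$

The case $k=N$, together with (16), gives the first inequality in (15).

Now let $t=1$. Start from a point $z_{-N}=x_{-N}+o(s^2)$ of $K^1$. Put $c_k=1-|k|/N$ and, for $-N\le k<N$,

$$w_k=s(c_{k+1}-c_k)A^{k+1}v,\qquad z_{k+1}=g_1(z_k)+u_k+w_k-\|w_k\|^2u_k.$$

By (9) these points lie in $K^1$, and by induction $z_k=x_k+sc_kA^kv+O(s^2)$. Hence $\chi_1(z_0)=bs^2+o(s^2)$, while $\chi_1(z_k)=0$ for $0<|k|\le N$. Summing the increments of $\langle p_k,z_k-x_k\rangle$ and using $\|p_1\|\ge1/\|A\|$, we obtain

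$$\begin{aligned}\langle p_N,z_N-x_N\rangle&=\|p_1\|\chi_1(z_0)-\frac{s^2}{N^2}\sum_{k=-N}^{N-1}\varphi_{k+1}(p,v)+o(s^2)\\&\ge\Big(\frac b{\|A\|}-\frac{16}N\Big)s^2+o(s^2).\end{aligned}$$

Apply (16) with $z=z_N$. Here $e=A(z_N-x_N)=O(s^2)$ and $\langle e,u_N\rangle=\langle p_N,z_N-x_N\rangle/\|p_{N+1}\|$. By the choice of $N$, the second inequality in (15) follows.

*Step 2.* The point $y_{N+1}(t)=x_{N+1}+\tau(t)u_N$ lies in $\partial K^t$. Let $\pi_t$ be given by Lemma 5.1 for $K^t$, and define $y_k(t)=\pi_t(y_{k+1}(t))$ for all $k\le N$. Omitting $t$, put

$$\xi_k=y_k-x_k,\qquad\eta_k=y_{k+1}-g_t(y_k)-u_k.$$

Since $\|u_k+\eta_k\|=1$, we have

$$\xi_{k+1}=A\xi_k+\chi_t(y_k)u_0+\eta_k,\qquad\langle u_k,\eta_k\rangle=-\tfrac12\|\eta_k\|^2.\tag{17}$$

Take the inner product of the first equality with $p_{k+1}$ and sum over $k\le N$. The sequence $(\xi_k)$ is bounded and $p_k\to0$ as $k\to-\infty$, so

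$$\|p_{N+1}\|\tau(t)+\frac12\sum_{k\le N}\|p_{k+1}\|\,\|\eta_k\|^2\le\sum_{k\le N}\|p_{k+1}\|\chi_t(y_k).\tag{18}$$

The right side is $O(s^2)$. In view of (15), this gives $\tau(t)=O(s^2)$ and $\eta_k=O(s)$ for each fixed $k$. Solving (17) backwards from $\xi_{N+1}=\tau(t)u_N$, we get $\xi_k=O(s)$ for each fixed $k$.

By (13) and (14), each term with $k\ne0$ on the right side of (18) therefore vanishes for small $s$. These terms are bounded by $s^2\|p_{k+1}\|$, and $\sum_{k\le N}\|p_{k+1}\|<\infty$. Hence the right side of (18) equals $\|p_1\|\chi_t(y_0)+o(s^2)$.

Suppose that $t=0$ or $\|\xi_0\|\le s/2$. Then $\chi_t(y_0)=0$, so (15) and (18) give $\tau(t)=o(s^2)$ and $\eta_k=o(s)$ for $0\le k\le N$. By (17), $\xi_0=o(s)$. Comparing this with (15), we conclude that for small $s$

$$\|\xi_0(0)\|<\frac s2,\qquad\|\xi_0(1)\|>\frac s2,\qquad\|\xi_0(t)\|\ne\frac s2\quad\forall t\in[0,1].\tag{19}$$

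*Step 3.* Fix $s$ so small that (19) holds and $\|\eta_N\|<1$ for all $t$. We show that $y_0(t)$ is continuous in $t$, which contradicts (19).

By (2) the closed sets $K^t$ depend continuously on $t$, so $\tau$ is upper semicontinuous. Fix $t$. Since $\langle u_N+\eta_N,u_N\rangle>0$, for every small $a>0$ the point $y_{N+1}(t)-au_N$ lies in $\operatorname{int}B_1(g_t(y_N(t)))$. For $t'$ close to $t$ it then lies in $B_1(g_{t'}(z))\subset K^{t'}$, where $z\in K^{t'}$ is close to $y_N(t)$. Thus $\tau(t')\ge\tau(t)-a$. So $\tau$ and $y_{N+1}$ are continuous.

Suppose that $y_{k+1}$ is continuous and $t_n\to t$. Choose $z_n\in K^t$ with $z_n-y_k(t_n)\to0$. Then $\|y_{k+1}(t)-g_t(z_n)\|\to1$, and Lemma 5.1 gives $z_n\to y_k(t)$. Hence $y_k$ is continuous. By downward induction, $y_0$ is continuous. □

**Theorem 5.3.** *Let $A$ be invertible with $\rho(A)<1$. The following assertions are equivalent:*

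(i) *$A$ is not resonant.*

(ii) *For every admissible pair there is $R>0$ such that, for all sufficiently small $\varepsilon$, the set $K_\varepsilon$ and all the sets $S_n$ are weakly convex with radius $R$.*

(iii) *For every $C^2$ mapping $g\colon X\to X$ with bounded second derivative, $g(0)=0$ and $\mathcal Dg(0)=A$, the limit set of the pair $f(x,u)=g(x)+u$, $U=B_1(0)$ is weakly convex for all sufficiently small $\varepsilon$, with a radius that may depend on $\varepsilon$.*

*In* (ii) *one can take $R=c_A/\gamma$, where $\gamma>0$ is a Lipschitz constant of $\mathcal Df$ near the origin and $c_A>0$ depends only on $A$.*

**Proof.** Assume (i). Apply Lemma 4.1 with the function from Lemma 3.2(i) and $M=\gamma$. Since $V\le L_V\varphi_0$, the sets $S_n$ are weakly convex with radius $1/(2\gamma L_V)$. By Remark 2.2, so is $K_\varepsilon$. This proves (ii) and the last assertion. Clearly (ii) implies (iii).

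Assume that $A$ is resonant. Put $\varepsilon_n=(4\Lambda)^{-n}$ for $n\ge1$. Let $\psi_n$ be given by Lemma 5.2 with $\delta=\delta_0\varepsilon_n^2$, where $\delta_0\in(0,\ell_0]$, and denote $g_n=A+\psi_n$. If $\delta_0$ is small, then

$$B_1(0)\subset K(g_n)\subset B_\Lambda(0).$$

The first inclusion holds because $g_n(0)=0$, and the second follows from (2). Define

$$g(x)=Ax+\sum_{n\ge1}\varepsilon_n\psi_n(x/\varepsilon_n).$$

The terms are supported in the disjoint shells $\varepsilon_n/2\le\|x\|\le\Lambda\varepsilon_n$. The $n$-th term and its first two derivatives are bounded by $\delta_0\varepsilon_n$. Hence $g$ satisfies the assumptions of (iii), and $g-A$ is Lipschitz with constant $\ell_0$.

Fix $n$ and put $\tilde g(x)=g(\varepsilon_nx)/\varepsilon_n$. The bi-Lipschitz bijections $\tilde g$ and $g_n$ coincide for $1/2\le\|x\|\le\Lambda$. They also take $\operatorname{int}B_{1/2}(0)$ onto the same set, namely the bounded component of the complement of the common image of the sphere $\|x\|=1/2$. Therefore $\tilde g(K(g_n))=g_n(K(g_n))$, and by uniqueness $K(\tilde g)=K(g_n)$.

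Thus $K_{\varepsilon_n}=\varepsilon_nK(g_n)$ for all large $n$. None of these sets is weakly convex, so (iii) fails. □

**Remark 5.4.** Let $f(x,u)=g(x)+u$, $U=B_1(0)$, and let $K_\varepsilon$ be weakly convex with radius $R$. After rescaling, (12) shows that the normals $\nu_j$ converge to $y-\lim_ng(z_n)$. Hence every boundary point of $K_\varepsilon$ is the point of tangency of an inner ball of radius $\varepsilon$ and an outer ball of radius $R$. In $\mathbb R^d$ the uniform two-sided ball condition characterizes compact domains with $C^{1,1}$ boundary. So in finite dimension assertion (iii) says precisely that the attractors with small noise are such domains.

**Remark 5.5.** Our condition differs from the non-resonance condition for smooth linearization [15]. The eigenvalues $1/2$, $1/3$, $1/6$ satisfy the quadratic relation $\lambda_3=\lambda_1\lambda_2$, but a matrix with these eigenvalues is not resonant in our sense.

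The counterexample in Theorem 5.3 works along a sequence $\varepsilon_n\to0$. The next example shows that at a resonance a polynomial mapping can fail for every $\varepsilon$. It also shows that the range of $\varepsilon$ in Theorem 5.3(ii) can shrink like the square of the distance to a resonance.

**Example 5.6.** Let $\lambda,\mu\in(0,1)$, let $U$ be the unit disc of $\mathbb R^2$, and let $f=g+u$ with

$$g(x,z)=(\lambda x,\ \mu z+x^2).$$

For $\mu=\lambda^2$ this is the classical example of a contraction with no $C^2$ linearization [15]. For every $\varepsilon>0$ the sets (1) converge to the compact set $K_\varepsilon=g(K_\varepsilon)+B_\varepsilon(0)$ of all points $(x_0,z_0)$ given by

$$x_k=\sum_{j<k}\lambda^{k-1-j}a_j,\qquad z_0=\sum_{k<0}\mu^{-k-1}(x_k^2+b_k),\qquad a_k^2+b_k^2\le\varepsilon^2.$$

Put $\Delta=\lambda-\sqrt\mu$. We claim that $K_\varepsilon$ is

* convex if $\Delta\le-\sqrt{2\varepsilon}$;
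* not weakly convex if $|\Delta|<\sqrt{2\varepsilon}$;
* weakly convex but not convex if $\Delta\ge\sqrt{2\varepsilon}$.

For a bounded real sequence $(\xi_k)_{k\le0}$ put $\eta_k=\xi_{k+1}-\lambda\xi_k$ and

$$Q(\xi)=\sum_{k<0}\mu^{-k-1}\Big(\xi_k^2-\frac{\eta_k^2}{2\varepsilon}\Big).$$

Let $m=\lambda/\sqrt\mu$. Summing the identity

$$\eta_k^2=m(\xi_{k+1}-\sqrt\mu\,\xi_k)^2-(m-1)(\xi_{k+1}^2-\mu\xi_k^2)+\Delta^2\xi_k^2$$

with the weights $\mu^{-k-1}$, we get

$$2\varepsilon Q(\xi)=(m-1)\xi_0^2+\sum_{k<0}\mu^{-k-1}\Big((2\varepsilon-\Delta^2)\xi_k^2-m(\xi_{k+1}-\sqrt\mu\,\xi_k)^2\Big).\tag{20}$$

Take two points of $K_\varepsilon$ with their defining sequences. Denote half-sums by bars, and put $\xi_k=(x_k'-x_k)/2$ and $\beta_k=(\varepsilon^2-\bar a_k^2)^{1/2}$. Since $\bar b_k^2+\eta_k^2\le\beta_k^2$, we have $|\bar b_k|\le\beta_k-\eta_k^2/(2\varepsilon)$. The set $K_\varepsilon$ contains the segment $\{\bar x_0\}\times[z^-,z^+]$, where $z^\pm=\sum_{k<0}\mu^{-k-1}(\bar x_k^2\pm\beta_k)$. Moreover,

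$$z^-\le\bar z_0=\sum_{k<0}\mu^{-k-1}(\bar x_k^2+\xi_k^2+\bar b_k)\le z^++Q(\xi).$$

If $\Delta^2\ge2\varepsilon$, then by (20) the distance from the midpoint to $K_\varepsilon$ is at most $\max\{m-1,0\}\,\xi_0^2/(2\varepsilon)$. So $K_\varepsilon$ is convex in the first case of the claim and, by Proposition 2.1(ii), weakly convex in the third.

For the negative assertions put $z^*=\varepsilon/(1-\mu)$. If $K_\varepsilon$ is weakly convex, then it contains no point $(0,z)$ with $z>z^*$. Indeed, let $(0,z)$ be its highest point on the axis $x=0$. By Lemma 5.1, after rescaling, this point has a unique predecessor. By the symmetry $x\mapsto-x$ the predecessor lies on the axis, and hence $z\le\mu z+\varepsilon$.

On the other hand, if $\xi$ has finite support and $s$ is small, the controls $a_k=\pm s\eta_k$, $b_k=(\varepsilon^2-a_k^2)^{1/2}$ give

$$\big(\pm s\xi_0,\ z^*+s^2Q(\xi)+O(s^4)\big)\in K_\varepsilon.\tag{21}$$

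If $\Delta^2<2\varepsilon$, take $\xi_k=\mu^{k/2}$ for $-n\le k<0$ and $\xi_k=0$ otherwise. By (20), $2\varepsilon Q(\xi)=n(2\varepsilon-\Delta^2)/\mu-2m$, which is positive for large $n$. Then (21) is a point of the axis above $z^*$, so $K_\varepsilon$ is not weakly convex.

If $\Delta\ge\sqrt{2\varepsilon}$, take $\xi_k=\lambda^k$ for $-n\le k\le0$ and $\xi_k=0$ otherwise. Then $Q(\xi)\ge\lambda^{-2}-(\mu/\lambda^2)^n/(2\varepsilon)>0$ for large $n$. The midpoint of the two points (21) lies on the axis above $z^*$, hence outside the weakly convex set $K_\varepsilon$. So $K_\varepsilon$ is not convex, and the claim is proved.

**Example 5.7.** Let $(e_j)$ be the standard basis of $\ell^2(\mathbb Z)$. Define the weighted shift $P$ by $Pe_j=e_{j+1}/3$ for $j<0$ and $Pe_j=e_{j+1}/5$ for $j\ge0$. Its spectrum is the annulus $1/5\le|\zeta|\le1/3$. For $\zeta$ in the open annulus, solving the first-order recurrence for the coordinates shows that $P-\zeta I$ is surjective and has a one-dimensional kernel.

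Let $A=\frac12\oplus P$ on $\mathbb R\oplus\ell^2(\mathbb Z)$. The moduli of the points of $\Sigma_{\rm ap}(A)$ form the set $[1/5,1/3]\cup\{1/2\}$, and those of $\Sigma_{\rm su}(A)$ form the set $\{1/5,1/3,1/2\}$. Thus $A$ is not resonant, although $1/2$ and $1/4$ are both eigenvalues of $A$. Passing to the adjoint interchanges the two sets, so $A^*$ is resonant. Since $A$ and $A^*$ have the same spectrum, the criterion of Theorem 5.3 cannot be stated in terms of the spectrum alone.
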